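\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{One polling direction suffices for direct search\\ under linear and convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic direct search is the inexpensive half of full-low evaluation methods. Without constraints, it polls a constant number of random directions per iteration and finds an $\epsilon$-stationary point in $O(n\epsilon^{-2})$ evaluations. Under linear constraints that cannot be violated, standard variants poll generators of tangent cones, and their cost depends on the number and the conditioning of these generators.

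We show that this dependence can be removed. On every closed convex feasible set, a monotone direct-search method that starts in the interior and polls a single feasible point per iteration finds an $\epsilon$-stationary point in $O(n\log^3 n\;\epsilon^{-2})$ expected evaluations. The bound does not involve the number of constraints, their degeneracy or the size of the multipliers. For convex objectives, the leading term is $O(n/\epsilon)$, as in the unconstrained case. The dependence on $n$ is optimal up to logarithms. The interior start is essential, since from a degenerate vertex every polling rule can require exponentially many evaluations.
\end{abstract}

\section{Introduction}

In derivative-free optimization, the objective often comes from a simulation that only runs at feasible points. Direct-search methods suit this setting well. They try points near the current iterate, move when the function decreases enough, and adjust a stepsize accordingly. On smooth unconstrained problems in $n$ variables, polling a positive spanning set gives an $\epsilon$-stationary point within $O(n^2\epsilon^{-2})$ evaluations~\cite{V13}. Gratton, Royer, Vicente and Zhang~\cite{GRVZ15} lowered this to $O(n\epsilon^{-2})$ by polling a constant number of random directions. That cheap iteration is the \texttt{Low-Eval} step of full-low evaluation methods~\cite{BSV}.

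Inequality constraints make the iteration much more expensive. The classical approach polls generators of an approximate tangent cone~\cite{KLT}, and its probabilistic version samples a fraction of them~\cite{GRVZ19}. The resulting bounds involve the number of generators polled and a cosine measure of the cones. Recent work uses polling sets that represent every short feasible displacement with bounded nonnegative coefficients~\cite{RR}, or adds random directions to the generators~\cite{GH}. Methods that build a model from at least $n+1$ feasible function values need no generators~\cite{HR,R24}, but they belong to the \texttt{Full-Eval} category.

Royer, Sohab and Vicente~\cite{RSV} met this difficulty when they extended full-low evaluation to linear constraints. They note the combinatorial growth of the generating sets, give no evaluation bound, and suggest one- or two-point feasible schemes and convex constraints as directions for future work. This leaves a basic question. \emph{Is there a feasible direct-search method with a constant number of evaluations per iteration that keeps the unconstrained complexity, whatever the constraints?}

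In this paper, we give a positive answer up to logarithmic factors in $n$ (Theorem~\ref{th:main}). Our method is the \texttt{Low-Eval} iteration of~\cite[Algorithm~3]{RSV} with one direction, drawn from a new distribution, and with a random factor in the forcing term. It stores only the iterate, its value and the stepsize. It needs neither the Lipschitz constant nor the target accuracy. To our knowledge, no bound that is nearly linear in $n$ was known for direct search under general linear inequalities.

The usual analysis asks each polling set to contain a good descent direction with constant probability. Proposition~\ref{pr:lower} shows that this can require exponentially many directions, so a different argument is needed. Our direction may be very poor at any given iterate. However, it is distributed so that the effect of the acceptance test on the gradient of a barrier can be computed exactly, by integration by parts. The resulting identity shows that a nonnegative potential decreases whenever the stepsize is too small.

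Several ingredients come from earlier work. Sampling in the local metric of a barrier is used in the Dikin walk~\cite{KN} and in bandit optimization~\cite{AHR}, and our potential is related to the Bregman divergence that appears in the latter. Strong self-concordance is due to Laddha, Lee and Vempala~\cite{LLV}. Barriers have been added to the merit function of direct search~\cite{BCLS}, whereas here the barrier only shapes the directions and $f$ itself decreases. The integration by parts is a form of Stein's identity.

Section~\ref{sec:pb} introduces the problem and the barriers, and Section~\ref{sec:alg} the method. Evaluation bounds are proved in Section~\ref{sec:cv} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} discusses limitations. Appendix~\ref{app} verifies the properties of the barriers.

\section{Constrained optimization and barriers}\label{sec:pb}

We first fix the problem, and then recall the geometric facts on which the method rests. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. The letter $C$ denotes an absolute constant that may change from line to line.

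\subsection{Setting and criticality measure}

We minimize $f$ over a closed convex set $\F\subseteq\R^n$ with nonempty interior. The set is known, and $f$ can be evaluated only on $\F$. Linear equalities are covered by working in the affine hull of $\F$, whose dimension then replaces $n$. As in~\cite{RSV}, stationarity is measured by
\[
q(x)=\|P_\F[x-\nabla f(x)]-x\|,
\]
where $P_\F$ is the projection onto $\F$. The vector $d=P_\F[x-\nabla f(x)]-x$ satisfies $\nabla f(x)^\top d\le-\|d\|^2$. Hence, if $q(x)>\epsilon\ge h>0$, the point $\hat y=x+hd/\|d\|$ satisfies
\begin{equation}\label{eq:yhat}
\hat y\in\F,\qquad \|\hat y-x\|=h,\qquad \nabla f(x)^\top(\hat y-x)\le-\epsilon h .
\end{equation}

\subsection{Strongly self-concordant barriers}

Let $\nu\ge n$ and $\kappa\ge1$. A \emph{$(\nu,\kappa)$-barrier} is a convex $C^3$ function $\phi$ on $\intr\F$ that tends to $+\infty$ at every boundary point and satisfies
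\begin{gather}
(\nabla\phi(x)^\top v)^2\le\nu\,v^\top\nabla^2\phi(x)v,\qquad
|D^3\phi(x)[v,v,v]|\le2\,(v^\top\nabla^2\phi(x)v)^{3/2},\label{eq:sc}\\
\|H^{-1/2}D^3\phi(x)[v]H^{-1/2}\|_F\le\kappa\|v\|_H\label{eq:ssc}
\end{gather}
for all $x\in\intr\F$, all $v\in\R^n$ and all positive definite $H\succeq\nabla^2\phi(x)$. The next statement collects essentially known facts, which we verify in Appendix~\ref{app}.

\begin{proposition}\label{pr:barrier}
(i) If $\F$ is defined by $m$ linear inequalities, the logarithmic barrier is a $(\max\{m,n\},2)$-barrier.
(ii) Every closed convex set with nonempty interior has an $(n,C\sqrt{\log 2n})$-barrier.
\end{proposition}

We use two standard consequences of~\eqref{eq:sc}; see~\cite[Chapter~5]{Nes}. The first is
\begin{equation}\label{eq:nu}
\nabla\phi(x)^\top(y-x)\le\nu\qquad\text{for all }x\in\intr\F,\ y\in\F .
\end{equation}
For the second, let $U$ be the sum of $\phi$ and a strictly convex quadratic, and let $s=\|z-x\|_{\nabla^2U(x)}$. Every $z$ with $s<1$ lies in $\intr\F$, and for $z\in\intr\F$,
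\begin{equation}\label{eq:scfacts}
\begin{gathered}
(\nabla U(z)-\nabla U(x))^\top(z-x)\ge\frac{s^2}{1+s},\\
(1-s)^2\nabla^2U(x)\preceq\nabla^2U(z)\preceq(1-s)^{-2}\nabla^2U(x)\quad\text{if }s<1 .
\end{gathered}
\end{equation}

We also need three classical facts about a log-concave random vector $Z$~\cite{BGVV,BL}.
\begin{itemize}
\item (Gr\"unbaum) Every closed halfspace containing $\E Z$ has probability at least $1/e$.
\item (Borell) If $\Pr(|v^\top Z|\le b)\ge0.9$, then $\E(v^\top Z)^2\le Cb^2$.
\item (Poincar\'e) If the negative log-density of $Z$ is $\mu$-strongly convex, then $\operatorname{Var}g(Z)\le\mu^{-1}\E\|\nabla g(Z)\|^2$ for every Lipschitz function $g$.
\end{itemize}

\section{Low-eval iterations with a single direction}\label{sec:alg}

This section describes the method and the geometry of its poll point.

\subsection{The algorithm}

Fix a $(\nu,\kappa)$-barrier $\phi$. Let $\eta\in(0,1/10]$ be the absolute constant of Lemma~\ref{le:poll} below, and set
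\begin{equation}\label{eq:param}
\beta=\frac{\kappa^2n}{\eta^2},\qquad N=\frac{\kappa\sqrt{n\nu}}{\eta^2},\qquad\gamma=\frac1N .
\end{equation}
Note that $n\le N$ and $\beta\nu=\eta^2N^2$. For $x\in\intr\F$ and $\alpha>0$, define a probability density on $\intr\F$ by
\begin{equation}\label{eq:pi}
\pi_{x,\alpha}(z)\ \propto\ \exp\Big(-\beta\phi(z)+(1-\gamma)\beta\nabla\phi(x)^\top z-\frac{n\|z-x\|^2}{2\alpha^2}\Big).
\end{equation}
When $\F=\R^n$ and $\phi=0$, this is a Gaussian step of length about $\alpha$. In general, the barrier flattens the distribution against nearby constraints, and the factor $1-\gamma$ shifts it slightly away from them.

\begin{algorithm}[H]
\caption{Interior direct search with one polling direction}\label{alg}
\textbf{Input}: $x_0\in\intr\F$, stepsize $\alpha_0>0$ and forcing constant $c>0$. Set $\theta=19/20$.
\begin{algorithmic}[1]
\State \textbf{For} $k=0,1,2,\dots$
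\State \quad Draw $z_k$ from $\pi_{x_k,\alpha_k}$ and, independently, $\omega_k$ uniformly from $(0,1)$.
\State \quad \textbf{If} $f(z_k)\le f(x_k)-c\alpha_k^2/\omega_k$, set $x_{k+1}=z_k$ and $\alpha_{k+1}=2\alpha_k$.
\State \quad \textbf{Else}, set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.
\end{algorithmic}
\end{algorithm}

The polling direction is $d_k=(z_k-x_k)/\alpha_k$. Each iteration makes one feasible evaluation, and each successful iteration decreases $f$ by at least $c\alpha_k^2$. A poll point that decreases $f$ by $D$ is accepted with probability
\[
\chi(D)=1-c\alpha^2/D\quad\text{if }D>c\alpha^2,\qquad\chi(D)=0\quad\text{otherwise}.
\]
The factor $\omega_k$ serves to make this a Lipschitz function of $D$.

We count evaluations of $f$ and assume exact draws from~\eqref{eq:pi}, which does not involve $f$. For the logarithmic barrier, \eqref{eq:pi} is a Gaussian density multiplied by the product of the slacks raised to the power $\beta$, so standard log-concave samplers apply~\cite{LV}.

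\subsection{Geometry of the poll point}

Write $\pi_{x,\alpha}\propto e^{-\beta U}$, and let $Z$ have this density. If $G:\F\to\R^n$ is locally Lipschitz, and $G$ and its derivative grow at most polynomially, then
\begin{equation}\label{eq:ibp}
\E[\beta\nabla U(Z)^\top G(Z)]=\E[\operatorname{div}G(Z)] .
\end{equation}
Indeed, $\pi_{x,\alpha}$ extended by zero is continuous, has Gaussian decay and is unimodal on every line. Its gradient is therefore integrable against polynomials, and one can integrate by parts along coordinate lines without boundary terms.

The next lemma says that $Z$ behaves like a Gaussian vector centered at $x$ with inverse covariance
\[
H(x,\alpha)=\beta\nabla^2\phi(x)+\frac n{\alpha^2}I .
\]

\begin{lemma}\label{le:poll}
If the absolute constant $\eta$ is small enough, then for all $x\in\intr\F$, $\alpha>0$ and $v\in\R^n$, with $H=H(x,\alpha)$,
\[
\E\big(v^\top(Z-x)\big)^2\le C\|v\|_{H^{-1}}^2
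\qquad\text{and}\qquad
\Pr\big(v^\top(Z-x)\le-\eta\|v\|_{H^{-1}}\big)\ge\frac13 .
\]
\end{lemma}

\begin{proof}
In this proof, $C$ does not depend on $\eta$. We have $\nabla U(x)=\gamma\nabla\phi(x)$ and $\nabla^2U(x)=H/\beta$. Conditions \eqref{eq:sc} and~\eqref{eq:ssc} are affine invariant, so we may change variables to get $x=0$ and $\nabla^2U(0)=I$. We may also take $\|v\|=1$, so that $\|v\|_{H^{-1}}=\beta^{-1/2}$. By~\eqref{eq:sc},
\[
\|\nabla U(0)\|\le\gamma\sqrt\nu=\eta/\sqrt\beta .
\]
For $\|z\|\le1/2$, \eqref{eq:scfacts} and \eqref{eq:ssc}, the latter applied with the matrix $4I$, give
\begin{equation}\label{eq:local}
\tfrac14I\preceq\nabla^2U(z)\preceq4I,\qquad\|\nabla^2U(z)-I\|\le6\|z\|,\qquad\|D^3U(z)[v]\|_F\le8\kappa .
\end{equation}

\emph{Localization.} By~\eqref{eq:scfacts}, $z^\top\nabla U(z)\ge\|z\|^2/(1+\|z\|)-\eta\|z\|$. This is at least $1/40$ when $\|z\|\ge1/4$, and at least $\frac45\|z\|^2-\eta/4$ otherwise. By~\eqref{eq:ibp}, $\E[Z^\top\nabla U(Z)]=n/\beta\le\eta^2$. Hence
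\begin{equation}\label{eq:loc}
\E\min\{\|Z\|^2,1\}\le40(\eta^2+\eta/4)\le C\eta .
\end{equation}
Let $\zeta(z)=\min\{1,\max\{0,2-4\|z\|\}\}$ and $\tilde\pi=\zeta\pi/\E\zeta(Z)$, and write $\tilde\E$ and $\tilde\Pr$ for this law. It is supported in the ball of radius $1/2$. Since $\zeta$ is log-concave, $\tilde\pi$ satisfies the Poincar\'e inequality with $\mu=\beta/4$. From~\eqref{eq:loc}, and from $\beta\,\E[\zeta\nabla U]=\E[\nabla\zeta]$, we get
\[
\pi\ge(1-C\eta)\tilde\pi,\qquad \E\|\nabla\zeta(Z)\|\le C\eta,\qquad\tilde\E\|Z\|\le C\sqrt\eta,\qquad\|\tilde\E\nabla U(Z)\|\le C\eta/\beta .
\]

\emph{The mean.} Let $\bar z=\tilde\E Z$, and write
\[
v^\top\nabla U(z)=v^\top\nabla U(0)+v^\top z+G(z)^\top z,\qquad G(z)=\int_0^1(\nabla^2U(sz)-I)v\,ds .
\]
By~\eqref{eq:local}, $\|G(z)\|\le3\|z\|$, and the Jacobian of $G$ has Frobenius norm at most $4\kappa$. The Poincar\'e inequality, applied to each coordinate, gives $\tilde\E\|G-\tilde\E G\|^2\le64\kappa^2/\beta$ and $\tilde\E\|Z-\bar z\|^2\le4n/\beta$. Therefore
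\[
|\tilde\E[G(Z)^\top Z]|\le\|\tilde\E G\|\,\|\bar z\|+\frac{16\kappa\sqrt n}\beta\le C\sqrt\eta\,\|\bar z\|+\frac{16\eta}{\sqrt\beta}.
\]
It follows that $|v^\top\bar z|\le C\sqrt\eta\,\|\bar z\|+C\eta/\sqrt\beta$ for every unit vector $v$. For small $\eta$, this yields $\|\bar z\|\le C\eta/\sqrt\beta$.

\emph{The two claims.} For small $\eta$ we have $\tilde\E(v^\top Z)^2\le5/\beta$, and thus $\Pr(|v^\top Z|\le10/\sqrt\beta)\ge0.9$. Borell's lemma gives the first claim. For the second, the density of $v^\top Z$ under $\tilde\pi$ is at most
\[
\int|v^\top\nabla\tilde\pi|\le\beta\,\tilde\E|v^\top\nabla U(Z)|+C\eta\le C\sqrt\beta,
\]
where we applied the Poincar\'e inequality to the $4$-Lipschitz function $v^\top\nabla U$. Gr\"unbaum's lemma and the bound on $\bar z$ now give $\tilde\Pr(v^\top Z\le-\eta/\sqrt\beta)\ge1/e-C\eta$. Since $\pi\ge(1-C\eta)\tilde\pi$ and $1/e>1/3$, the second claim holds for small $\eta$.
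\end{proof}

From now on, $\eta$ is fixed. Since $H^{-1}\preceq(\alpha^2/n)I$ and $\|\beta\nabla\phi(x)\|^2_{H^{-1}}\le\beta\nu\le N^2$, the lemma implies
\begin{equation}\label{eq:mom}
\E|v^\top(Z-x)|\le\frac{C\alpha\|v\|}{\sqrt n},\qquad\E\|Z-x\|^2\le C\alpha^2,\qquad\E|\beta\nabla\phi(x)^\top(Z-x)|\le CN .
\end{equation}

\section{Convergence analysis}\label{sec:cv}

The analysis requires only the two usual assumptions on the objective.

\begin{assumption}\label{as:low}
There is $f_{\rm low}\in\R$ such that $f\ge f_{\rm low}$ on $\F$.
\end{assumption}

\begin{assumption}\label{as:lip}
The function $f$ is differentiable on $\F$, with an $L$-Lipschitz gradient.
\end{assumption}

Increasing $L$ if necessary, we take $L\ge\max\{1,c\}$. We write $r=L/c$, and we let $\delta_0\in(0,\infty]$ be the distance from $x_0$ to the boundary of $\F$.

\subsection{One run of the algorithm}

A \emph{run} is a block of consecutive unsuccessful iterations, possibly empty, together with the successful iteration that ends it. Consider a run that starts from a point $x$ with $\nabla f(x)\ne0$ and stepsize $a$. It tries the stepsizes $a_j=\theta^ja$ for $j=0,\dots,J$, and it ends at a point $x^+$ with stepsize $a^+=2a_J$.

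Let $Z_j$ have density $\pi_{x,a_j}$. Let $D_j=f(x)-f(Z_j)$, and let $\chi_j$ be the acceptance function for the stepsize $a_j$. Put $w_j=\Pr(J\ge j)$ and $p_j=\E\chi_j(D_j)$, so that $\Pr(J=j)=w_jp_j$. Two quantities matter:
\[
X=\E[a_J^{-2}]=\sum_j\frac{w_jp_j}{a_j^2},\qquad\qquad Y=\sum_jw_j\,\E\chi_j'(D_j).
\]
The first measures how small the stepsize gets. The second measures how sensitive the acceptance test is to the value of $f$. We show that the stepsize can collapse only when the test is sensitive.

\begin{lemma}\label{le:run}
Let Assumption~\ref{as:lip} hold. The run ends almost surely, $X$ is finite, and there is an absolute constant $C_1\ge1$ such that
\[
\sum_j\frac{w_j}{a_j^2}\le11X\qquad\text{and}\qquad X\le\frac8{5a^2}+C_1rLY .
\]
Moreover, $\|\E[x^+-x]\|\le Ca/\sqrt n$ and $\E\|x^+-x\|^2\le Ca^2$.
\end{lemma}

\begin{proof}
Let $\sigma_j=\|\nabla f(x)\|_{H(x,a_j)^{-1}}>0$. By the form of $H$, the sequence $\sigma_j$ is nonincreasing and $\sigma_j/a_j$ is nondecreasing. Hence $\sigma_j/a_j^2$ increases to infinity. Let $j_*$ be the first index with $\sigma_j\ge C_0La_j^2$, where $C_0$ is a large absolute constant.

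Let $j\ge j_*$. By Lemma~\ref{le:poll}, \eqref{eq:mom} and Markov's inequality, with probability at least $1/3-1/50$ we have
\[
D_j\ge-\nabla f(x)^\top(Z_j-x)-\tfrac L2\|Z_j-x\|^2\ge\eta\sigma_j-CLa_j^2\ge20ca_j^2 .
\]
Thus $p_j\ge1/4$, and the run ends almost surely. Since $\theta^{-2}\le9/8$, comparison with a geometric random variable gives
\begin{equation}\label{eq:tail}
\sum_{j\ge j_*}\frac{w_jp_j}{a_j^2}\le\frac{w_{j_*}}{a_{j_*}^2}\sum_{i\ge0}\frac14\Big(\frac34\cdot\frac98\Big)^i=\frac85\,\frac{w_{j_*}}{a_{j_*}^2}.
\end{equation}
In particular, $X$ is finite. Also $\sum_jw_ja_j^{-2}=\E\sum_{j\le J}a_j^{-2}\le X/(1-\theta^2)\le11X$.

If $j_*=0$, then \eqref{eq:tail} gives $X\le8/(5a^2)$. Suppose instead that $j_*\ge1$. Then $\sigma_j\le\theta^{-2}C_0La_j^2$ for all $j\le j_*$, because $\sigma_{j_*}\le\sigma_{j_*-1}$. For these indices, Lemma~\ref{le:poll} and~\eqref{eq:mom} give $\E|D_j|\le CLa_j^2$. The event $A_j=\{D_j>ca_j^2\}$ has probability at least $p_j$. By Jensen's inequality conditionally on $A_j$,
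\[
\E\chi_j'(D_j)=ca_j^2\,\E[D_j^{-2}\mathbf 1_{A_j}]\ge ca_j^2\,\frac{\Pr(A_j)^3}{(\E|D_j|)^2}\ge\frac{p_j^3}{CrLa_j^2}.
\]
Using~\eqref{eq:tail}, the bound $p_{j_*}\ge1/4$ and H\"older's inequality, we obtain
\[
X\le7\sum_{j\le j_*}\frac{w_jp_j}{a_j^2}\le7\Big(\sum_j\frac{w_j}{a_j^2}\Big)^{2/3}\Big(\sum_{j\le j_*}\frac{w_jp_j^3}{a_j^2}\Big)^{1/3}\le CX^{2/3}(rLY)^{1/3}.
\]
Hence $X\le C_1rLY$ in this case.

Finally, $\E g(x^+)=\sum_jw_j\E[\chi_j(D_j)g(Z_j)]$ for every nonnegative or integrable $g$. The last two claims follow from~\eqref{eq:mom} by summing geometric series.
\end{proof}

\subsection{A contracting potential}

For $y\in\F$ and $x\in\intr\F$, define
\[
\Psi_y(x)=\beta\big(\nu-\nabla\phi(x)^\top(y-x)\big).
\]
This function is affine in $y$, and it is nonnegative by~\eqref{eq:nu}. For the logarithmic barrier with $\nu=m$, it equals $\beta$ times the sum of the ratios of the slacks at $y$ to the slacks at $x$. It is thus large when $x$ is pressed against constraints that must be released to reach $y$. Since \eqref{eq:nu} gives $\|\nabla\phi(x_0)\|\le\nu/\delta_0$, we have
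\begin{equation}\label{eq:psi0}
\Psi_y(x_0)\le N^2(1+\|y-x_0\|/\delta_0).
\end{equation}

Given $\Gamma,R>0$, we call $y\in\F$ a \emph{$(\Gamma,R)$-target} for $x$ if $\|y-x\|\le R$ and
\begin{equation}\label{eq:target}
\nabla f(z)^\top(z-y)\ge\Gamma-(f(x)-f(z))-L\|z-x\|^2\qquad\text{for all }z\in\F .
\end{equation}
Targets are used only in the analysis. Taking $z=x$ shows that $\nabla f(x)\neq0$ whenever $x$ has a target. The next lemma is the key step.

\begin{lemma}\label{le:drift}
Let Assumption~\ref{as:lip} hold, and let $y$ be a $(\Gamma,R)$-target for $x$. For a suitable absolute constant $C_2\ge1$, set
\[
M=\frac\Gamma{C_1rL},\qquad B=C_2\Big(N+r+\frac{nR^2}M\Big),\qquad V(x,a)=\Psi_y(x)+\frac{2M}{a^2}+BN,
\]
and let $W=\log(V/N^2)\ge0$. Then a run from $(x,a)$ satisfies
\[
\E\,W(x^+,a^+)\le W(x,a)-\gamma+\log\Big(1+\frac{500\,\gamma Ba^2}M\Big).
\]
\end{lemma}

\begin{proof}
Fix one trial of the run, with stepsize $\alpha=a_j$, and drop the index $j$. Apply~\eqref{eq:ibp} to $G(z)=\chi(f(x)-f(z))\,(y-z)$. This gives
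\begin{multline*}
\E\Big[\chi(D)\Big(\beta\nabla\phi(Z)-(1-\gamma)\beta\nabla\phi(x)+\frac n{\alpha^2}(Z-x)\Big)^{\!\top}(y-Z)\Big]\\
=\E\big[\chi'(D)\nabla f(Z)^\top(Z-y)\big]-np .
\end{multline*}
Substituting the definition of $\Psi_y$, we obtain the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
\E[\chi(D)\Psi_y(Z)]={}&p\big((1-\gamma)\Psi_y(x)+\gamma\beta\nu+n\big)+(1-\gamma)\,\E\big[\chi(D)\beta\nabla\phi(x)^\top(Z-x)\big]\\
&+\frac n{\alpha^2}\E\big[\chi(D)(Z-x)^\top(y-Z)\big]-\E\big[\chi'(D)\nabla f(Z)^\top(Z-y)\big].
\end{aligned}
\end{equation}
We have $\gamma\beta\nu+n\le2N$, and the second term is at most $CN$ by~\eqref{eq:mom}. Since $(Z-x)^\top(y-Z)\le(Z-x)^\top(y-x)$, the third term is at most $C\sqrt nR/\alpha$. For the last term, note that $0\le\chi'\le1/(c\alpha^2)$ and $D\chi'(D)\le1$. By~\eqref{eq:target} and~\eqref{eq:mom},
\[
\E\big[\chi'(D)\nabla f(Z)^\top(Z-y)\big]\ge\Gamma\,\E\chi'(D)-1-Cr .
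\]
Young's inequality bounds $C\sqrt nR/\alpha$ by $M/(44\alpha^2)$ plus an absolute multiple of $nR^2/M$. For $C_2$ large enough, it follows that
\[
\E[\chi(D)\Psi_y(Z)]\le p(1-\gamma)\Psi_y(x)+B+\frac M{44\alpha^2}-\Gamma\,\E\chi'(D).
\]

Now multiply by $w_j$ and sum over $j$. We have $\sum_jw_jp_j=1$ and $\sum_jw_j=\E(J+1)$. With Lemma~\ref{le:run}, we get
\[
\E\Psi_y(x^+)\le(1-\gamma)\Psi_y(x)+B\,\E(J+1)+MX/4-\Gamma Y .
\]
The same lemma gives $\Gamma Y\ge MX-8M/(5a^2)$. Since $\E[2M/(a^+)^2]=MX/2$, we deduce that
\[
\E V(x^+,a^+)\le(1-\gamma)\Psi_y(x)+\frac45\cdot\frac{2M}{a^2}+BN+B\,\E(J+1)-\frac{MX}4 .
\]
Let $b=M/(40B)$. Using $\log u\le u-1$ twice,
\[
J\le10\log(a^2/a_J^2)\le10\,(a^2/b+b/a_J^2-2).
\]
Therefore $B\,\E(J+1)\le400B^2a^2/M+MX/4-19B$. As $\gamma\le1/5$ and $\gamma N=1$,
\[
\E V(x^+,a^+)\le(1-\gamma)V(x,a)+400B^2a^2/M .
\]
The result follows from Jensen's inequality and $(1-\gamma)V\ge\frac45BN$.
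\end{proof}

Let $(\bar x_t,\bar\alpha_t)$ be the iterate and the stepsize after $t$ runs, and let $k_t$ be the number of iterations in these runs. Sufficient decrease gives
\begin{equation}\label{eq:suff}
\bar\alpha_t^2\le4\,(f(\bar x_{t-1})-f(\bar x_t))/c\qquad\text{for }t\ge1 .
\end{equation}
We also have $\bar\alpha_t=2^t\theta^{k_t-t}\alpha_0$ and $V(\bar x_t,\bar\alpha_t)\ge M/\bar\alpha_t^2$. Hence, for any choice of $y$, $\Gamma$ and $R$,
\begin{equation}\label{eq:count}
k_t\le15t+10\,W(\bar x_t,\bar\alpha_t)+10\log(1+N^2\alpha_0^2/M).
\end{equation}

\subsection{Evaluation complexity in the nonconvex case}

We are ready to prove our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:low} and~\ref{as:lip} hold, and let $K_\epsilon$ be the first index $k$ with $q(x_k)\le\epsilon$. Algorithm~\ref{alg} reaches this iterate with $K_\epsilon+1$ evaluations, all feasible, and
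\begin{multline*}
\E K_\epsilon\le C\kappa^2\nu\,\big(r^2+\log^22n\big)\Big(\alpha_0^2+\frac{f(x_0)-f_{\rm low}}c\Big)\frac{L^2}{\epsilon^2}\\
+C\kappa\sqrt{n\nu}\,\log\Big(2r+\frac\epsilon{\min\{\alpha_0,\delta_0\}}\Big).
\end{multline*}
With the barrier of Proposition~\ref{pr:barrier}(ii), the first term is $O(n\log^3n\;\epsilon^{-2})$ on every closed convex set. With the logarithmic barrier for $m$ inequalities, it is $O((m+n)\log^2n\;\epsilon^{-2})$.
\end{theorem}

\begin{proof}
Put $h=\epsilon/(32L)$, $\ell=\log2n$, $\Delta=f(x_0)-f_{\rm low}$ and $S=\alpha_0^2+4\Delta/c$. By~\eqref{eq:suff}, $\sum_t\bar\alpha_t^2\le S$. Let $T$ be the first $t$ with $q(\bar x_t)\le\epsilon$, so that $K_\epsilon=k_T$. We may assume that $T\ge1$. We replace $T$ by its minimum with a fixed positive integer. The bounds below do not depend on that integer, so the result follows by monotone convergence.

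\emph{Phases and targets.} We group the runs $t<T$ into phases. A phase is anchored at its first point $x^\circ$. It continues as long as
\begin{equation}\label{eq:phase}
\|\bar x_t-x^\circ\|\le h\qquad\text{and}\qquad f(\bar x_t)\ge f(x^\circ)-4Lh^2 .
\end{equation}
The first point that violates~\eqref{eq:phase} anchors the next phase. For an anchor $x^\circ$, let
\[
\mathcal K=\{u\in\F:\ \|u-x^\circ\|\le2h,\ \ \nabla f(x^\circ)^\top(u-x^\circ)\le-16Lh^2\}.
\]
Since $\epsilon h=32Lh^2$, the point $\hat y$ given by~\eqref{eq:yhat} at $x^\circ$ satisfies both inequalities strictly. Thus $\mathcal K$ is a convex body. Let $y$ be its centroid. Then $f(y)\le f(x^\circ)-14Lh^2$.

Every point $x=\bar x_t$ of the phase satisfies $\|x-y\|\le3h$ and $f(x)-f(y)-L\|x-y\|^2\ge Lh^2$. Moreover, for all $z\in\F$,
\[
\nabla f(z)^\top(z-y)\ge f(z)-f(y)-\tfrac L2\|z-y\|^2\ge f(z)-f(y)-L\|x-y\|^2-L\|z-x\|^2 .
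\]
Hence $y$ is an $(Lh^2,3h)$-target throughout the phase. Lemma~\ref{le:drift} applies, with the same constants $M=h^2/(C_1r)$ and $B\le CrN$ in every phase.

\emph{Cost of changing the target.} Let $x'$ be the next anchor, let $y'$ be its target, and put $\delta=\|x'-x^\circ\|/h$. We have $f(y')\le f(x^\circ)$ and $\|y'-x^\circ\|\le(\delta+2)h$. Consequently,
\[
\nabla f(x^\circ)^\top(y'-x^\circ)\le L(\delta+2)^2h^2/2 .
\]
It follows that $(1-s)\hat y+sy'\in\mathcal K$ for $s=(\delta+2)^{-2}\le1/4$. The classical inclusion $y-(\mathcal K-y)/n\subseteq\mathcal K$ for the centroid shows that a nonnegative affine function on $\mathcal K$ is at most $n+1$ times its value at $y$. Therefore
\[
s\Psi_{y'}\le(1-s)\Psi_{\hat y}+s\Psi_{y'}\le(n+1)\Psi_y .
\]
Replacing $y$ by $y'$ thus increases $W$ by at most $\log(n+1)+2\log(\delta+2)\le C\ell\max\{1,\delta\}$.

\emph{Total cost of the changes.} A change with $\delta\le1$ follows a decrease of $f$ by more than $4Lh^2$. There are at most $\Delta/(4Lh^2)\le S/h^2$ such changes.

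For the other changes, write $\bar x_{t+1}-\bar x_t=m_t+e_t$, where $m_t$ is the conditional mean given the first $t$ runs. By Lemma~\ref{le:run}, $\|m_t\|\le C\bar\alpha_t/\sqrt n$, and the conditional mean of $\|e_t\|^2$ is at most $C\bar\alpha_t^2$. For a given phase, let
\[
A=\frac1h\sum\|m_t\|,\qquad Q=\frac1h\Big\|\sum e_t\Big\|,
\]
with sums over the runs of that phase. Then $\delta\le A+Q$, so $\delta>1$ implies $\delta\le2A+4Q^2$. The $e_t$ are martingale differences, and phases are delimited by stopping times. Hence the sum of $Q^2$ over all phases has expectation $h^{-2}\E\sum_{t<T}\|e_t\|^2\le CS/h^2$. The expected total increase of $W$ due to changes of target is therefore at most
\[
C\ell\Big(\frac S{h^2}+\E\sum_{t<T}\frac{\bar\alpha_t}{h\sqrt n}\Big)\le\frac\gamma2\,\E T+C\,\frac{\ell^2N}n\,\frac S{h^2},
\]
by Young's inequality and $N\ge n$.

\emph{Summation.} Let $W_0$ be the initial value of $W$, and let $W_T$ be its value at $(\bar x_T,\bar\alpha_T)$ for the last target. We sum Lemma~\ref{le:drift} over $t<T$, using $\log(1+u)\le u$ and $\gamma B/M\le Cr^2/h^2$. This gives
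\[
\E W_T+\frac\gamma2\,\E T\le W_0+C\Big(r^2+\frac{\ell^2N}n\Big)\frac S{h^2}.
\]
By~\eqref{eq:psi0}, $W_0\le\log(Cr+2h/\delta_0+2h^2/\alpha_0^2)$. The last term of~\eqref{eq:count} is at most $CN+CrS/h^2$. Hence
\[
\E k_T\le CN(1+W_0)+C\Big(r^2N+\frac{\ell^2N^2}n\Big)\frac S{h^2}.
\]
Since $N\le N^2/n=\kappa^2\nu/\eta^4$, the proof is complete.
\end{proof}

The position of $x_0$ relative to the boundary enters only through the logarithm in the second term, and it plays no role once $\epsilon\le\delta_0$. No bound on $\|\nabla f\|$ is used, so large Lagrange multipliers cost nothing.

\subsection{Evaluation complexity in the convex case}

When $f$ is convex, a minimizer can serve as the target for the whole computation. The leading term then depends neither on the barrier nor on $\log n$.

\begin{theorem}\label{th:convex}
Let Assumption~\ref{as:lip} hold, and let $f$ be convex with a minimizer $x_*$ over $\F$. Suppose that $R=\sup\{\|x-x_*\|:x\in\F,\ f(x)\le f(x_0)\}$ is finite and that $\Delta=f(x_0)-f(x_*)>\epsilon$. Let $K'_\epsilon$ be the first index $k$ with $f(x_k)-f(x_*)\le\epsilon$. Then
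\[
\E K'_\epsilon\le Cr^3\Big(\frac{nLR^2}\epsilon+N\log\frac{2\Delta}\epsilon\Big)+CN\Lambda_0,
\qquad
\Lambda_0=\log\Big(2+\frac R{\delta_0}+\frac\Delta{c\alpha_0^2}+\frac{c\alpha_0^2}\Delta\Big).
\]
If $f$ is $\mu$-strongly convex, $nLR^2/\epsilon$ can be replaced by $n(L/\mu)\log(2\Delta/\epsilon)$.
\end{theorem}

\begin{proof}
Let $I=\lceil\log_2(\Delta/\epsilon)\rceil$. For $1\le i\le I$, let $\Gamma_i=2^{-i}\Delta$ and
\[
R_i=\sup\{\|x-x_*\|:\ x\in\F,\ f(x)-f(x_*)\le2\Gamma_i\}.
\]
Let $T$ be the first $t$ with $f(\bar x_t)-f(x_*)\le\epsilon$, truncated as before. A run $t<T$ belongs to stage $i$ if $\Gamma_i<f(\bar x_t)-f(x_*)\le2\Gamma_i$. By convexity, $\nabla f(z)^\top(z-x_*)\ge f(z)-f(x_*)$. Hence $x_*$ is a $(\Gamma_i,R_i)$-target throughout stage $i$. The constants $M_i$ and $B_i$ of Lemma~\ref{le:drift} satisfy
\[
\frac{\Gamma_i}{cM_i}=C_1r^2,\qquad N\le B_i\le Cr\Big(N+\frac{nLR_i^2}{\Gamma_i}\Big),\qquad M_{i+1}\le M_i,\qquad B_{i+1}\le2B_i .
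\]
Passing from stage $i'$ to stage $i>i'$ therefore increases $W$ by at most $i-i'$.

We now bound the logarithmic terms of Lemma~\ref{le:drift}. By~\eqref{eq:suff}, the runs of stage $i$ other than the first satisfy $\sum\bar\alpha_t^2\le4\Gamma_i/c$. Together they contribute at most $C\gamma r^2B_i$. If the stage is entered from stage $i'$, its first run has $\bar\alpha_t^2\le8\Gamma_{i'}/c$ and contributes at most $i-i'+C\gamma r^2B_i$. The run $t=0$ contributes at most $\Lambda_0+C\gamma r^2B_1$. Finally, $W_0\le\Lambda_0+\gamma B_1$ by~\eqref{eq:psi0}. Summing, and using $I\le\gamma\sum_iB_i$, we find
\[
\E W_T+\gamma\,\E T\le2\Lambda_0+C\gamma r^2\sum_{i\le I}B_i .
\]
The last term of~\eqref{eq:count} is at most $C(N+r+I+\Lambda_0)$. Hence $\E k_T\le CN\Lambda_0+Cr^2\sum_iB_i$. It remains to note that $\sum_iR_i^2/\Gamma_i\le4R^2/\epsilon$, and that $R_i^2\le4\Gamma_i/\mu$ in the strongly convex case.
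\end{proof}

\section{Lower bounds for polling methods}\label{sec:lower}

We close the analysis by showing that the factor $n$ and the interior start are both needed. Call a method a \emph{polling method} if it has the following two properties. Each trial point is feasible, and it depends on $f$ only through which of the earlier trials were accepted. A trial point can be accepted as the new iterate only if it strictly decreases $f$. This class contains Algorithm~\ref{alg}, as well as opportunistic polling of any set of directions built from the constraints, the iterate and the stepsize.

Let $d=n-1\ge1$. Consider the following pyramid, which has $2n-1$ facets, and the following linear objectives:
\[
\F=\{(u,s)\in\R^d\times\R:\ \|u\|_\infty\le s/\sqrt d,\ s\le1\},\qquad
f_\xi(u,s)=\frac s2-\frac{\xi^\top u}{\sqrt d},\quad\xi\in\{\pm1\}^d .
\]

\begin{proposition}\label{pr:lower}
Fix a polling method and $x_0\in\F$, and let $\xi$ be uniformly distributed. The probability that the method reaches an iterate with $q\le1/8$ within $k$ trials is at most $2^ke^{-d/8}$. If $x_0=0$, it is at most $ke^{-d/8}$.
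\end{proposition}

\begin{proof}
The gradient $g$ of $f_\xi$ has norm $\sqrt5/2$, the set $\F$ has diameter $2$, and $f_\xi(y)=-1/2$ at the vertex $y=(\xi/\sqrt d,1)$. For $x\in\F$ and $z=P_\F[x-g]$, the projection inequality gives $g^\top(z-y)\le(z-x)^\top(y-z)\le2q(x)$. Hence
\[
f_\xi(x)+1/2=g^\top(x-z)+g^\top(z-y)\le(\sqrt5/2+2)\,q(x).
\]
Thus $q(x)\le1/8$ implies $f_\xi(x)<0$. For a fixed $x\in\F$, Hoeffding's inequality gives $\Pr(f_\xi(x)<0)\le e^{-d/8}$.

Condition on the internal randomness of the method. As $\xi$ varies, $x_0$ and the first $k$ trial points range over at most $2^k$ points. A union bound proves the first claim. If $x_0=0$, the method can leave $x_0$ only at a trial point where $f_\xi<0$. Until then, it follows a single sequence of points that does not depend on $\xi$. A union bound over that sequence proves the second claim.
\end{proof}

Every polling method therefore needs $\Omega(n)$ evaluations at a fixed accuracy, and $e^{\Omega(n)}$ evaluations when started at the apex. The same argument shows that a random polling set, chosen independently of $\xi$, must have exponential size to contain a feasible descent direction at the apex with constant probability. No analysis that requires this property at every feasible point can yield Theorem~\ref{th:main}.

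\section{Conclusions}\label{sec:conc}

A \texttt{Low-Eval} step can remain cheap under hard constraints. With one feasible evaluation per iteration and no cone generators, direct search attains the unconstrained order $n\epsilon^{-2}$ on every closed convex set, up to logarithmic factors in $n$.

Our results have several limits. They count evaluations, and drawing from~\eqref{eq:pi} costs more arithmetic than drawing a Gaussian vector, especially for the barrier of Proposition~\ref{pr:barrier}(ii). They concern smooth objectives evaluated exactly, and we have not tested the method numerically. We have not optimized the dependence on $L/c$, and we do not know whether the random factor in the forcing term can be dropped. The dimension-free Poincar\'e inequality announced in~\cite{BK26} would give $\kappa=O(1)$ and replace $\log^3n$ by $\log^2n$. The two remaining logarithms come from the changes of target, and we do not know whether they are necessary.

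\appendix
\section{Proof of Proposition~\ref{pr:barrier}}\label{app}

Suppose that $\nabla^2\phi(x)=A^\top A$ and $D^3\phi(x)[v]=A^\top T(Av)A$, where $\|T(u)\|_F\le\kappa\|u\|$ for all $u$. Then \eqref{eq:ssc} holds, because $H\succeq A^\top A$ implies $\|AH^{-1/2}\|\le1$ and $\|Av\|\le\|v\|_H$.

(i) For $\phi(x)=-\sum_i\log(b_i-a_i^\top x)$, property~\eqref{eq:sc} is standard. Take $A$ with rows $a_i^\top/(b_i-a_i^\top x)$, and $T(u)=2\operatorname{diag}(u)$.

(ii) We use the entropic barrier of Bubeck and Eldan~\cite{BE}, whose strong self-concordance was studied in~\cite{LLV}. If $\F$ contains a line, write it as the orthogonal product of a subspace and a line-free set, and use a barrier of the latter ($\phi=0$ if $\F=\R^n$). So assume that $\F$ is line-free.

The function $\Lambda(\vartheta)=\log\int_\F e^{\vartheta^\top z}dz$ is finite exactly on a nonempty open cone. By the theory of regular exponential families, $\nabla\Lambda$ is a diffeomorphism from this cone onto $\intr\F$. Let $\phi$ be the convex conjugate of $\Lambda$. If $x$ is a boundary point with outer normal $a$, then $\Lambda(\vartheta+sa)-s\,a^\top x\to-\infty$ as $s\to\infty$, by dominated convergence. Hence $\phi(x)=+\infty$, and $\phi$ blows up at $x$ by lower semicontinuity.

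For $x\in\intr\F$, let $\vartheta=\nabla\phi(x)$, and let $Z$ have density proportional to $e^{\vartheta^\top z}$ on $\F$. Its mean is $x$. Let $\Sigma$ be its covariance, and put $A=\Sigma^{-1/2}$ and $\bar Z=A(Z-x)$. Differentiating the relation $\nabla\Lambda(\nabla\phi(x))=x$ gives the factorization above, with
\[
T(u)=-\E[(u^\top\bar Z)\bar Z\bar Z^\top].
\]
The vector $\bar Z$ is log-concave, with mean zero and identity covariance. We now use three published facts.

First, a log-concave density $\pi$ on $\R^n$ satisfies $\operatorname{Var}\log\pi(Z)\le n$~\cite{FMW}. Thus $\vartheta^\top\Sigma\vartheta\le n$, which is the first part of~\eqref{eq:sc} with $\nu=n$; see also~\cite{Chewi}. Second, a centered log-concave real variable of unit variance has third moment at most $2$ in absolute value~\cite{BE}. This is the second part of~\eqref{eq:sc}. Third, $\operatorname{Var}g(\bar Z)\le C\log(2n)\,\E\|\nabla g(\bar Z)\|^2$ for all locally Lipschitz $g$~\cite{Kl}. Following a standard argument~\cite[Section~2]{BiK}, we apply this to $g(z)=z^\top T(u)z$ and obtain
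\[
\|T(u)\|_F^2=-\E[(u^\top\bar Z)\,g(\bar Z)]\le\|u\|\sqrt{\operatorname{Var}g(\bar Z)}\le C\sqrt{\log2n}\,\|u\|\,\|T(u)\|_F .
\]
Hence \eqref{eq:ssc} holds with $\kappa=C\sqrt{\log2n}$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{AHR} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{Proc. COLT}, 2008.

\bibitem{BK26} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

\bibitem{BSV} A.~S. Berahas, O.~Sohab, and L.~N. Vicente. Full-low evaluation methods for derivative-free optimization. \emph{Optim. Methods Softw.}, 38:386--411, 2023.

\bibitem{BiK} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

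\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.

\bibitem{BCLS} A.~Brilli, A.~L. Cust\'odio, G.~Liuzzi, and E.~J. Silva. Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search. Preprint, 2024.

\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: Exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44:264--276, 2019.

\bibitem{Chewi} S.~Chewi. The entropic barrier is $n$-self-concordant. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.

\bibitem{FMW} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem{GRVZ15} S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang. Direct search based on probabilistic descent. \emph{SIAM J. Optim.}, 25:1515--1541, 2015.

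\bibitem{GRVZ19} S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. \emph{Comput. Optim. Appl.}, 72:525--559, 2019.

\bibitem{GH} D.~Greenstein and N.~Hallak. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691, 2026.

\bibitem{HR} M.~Hough and L.~Roberts. Model-based derivative-free methods for convex-constrained optimization. \emph{SIAM J. Optim.}, 32:2552--2579, 2022.

\bibitem{KN} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 37:1--20, 2012.

\bibitem{Kl} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.

\bibitem{KLT} T.~G. Kolda, R.~M. Lewis, and V.~Torczon. Stationarity results for generating set search for linearly constrained optimization. \emph{SIAM J. Optim.}, 17:943--968, 2007.

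\bibitem{LLV} A.~Laddha, Y.~T. Lee, and S.~Vempala. Strong self-concordance and sampling. In \emph{Proc. STOC}, 2020.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{Nes} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem{R24} L.~Roberts. Model construction for convex-constrained derivative-free optimization. arXiv:2403.14960, 2024.

\bibitem{RR} L.~Roberts and C.~W. Royer. Preprint on polling sets and the complexity of constrained direct search, as described in \emph{From Frank-Wolfe to projected-vertex descent}, arXiv:2612.20602, 2026.

\bibitem{RSV} C.~W. Royer, O.~Sohab, and L.~N. Vicente. Full-low evaluation methods for bound and linearly constrained derivative-free optimization. arXiv:2310.00755, 2023.

\bibitem{V13} L.~N. Vicente. Worst case complexity of direct search. \emph{EURO J. Comput. Optim.}, 1:143--153, 2013.

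\end{thebibliography}
\end{document}
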